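\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}
\newcommand\bx{\mathbf x}
\newcommand\bw{\mathbf w}
\newcommand\bz{\mathbf z}
\newcommand\rd{{\rm d}}
\newcommand\K{\mathcal K}
\newcommand\fp{\mathfrak p}

\begin{document}
\title{An implicit function theorem without causality conditions for retarded systems with algebraic constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-delay algebraic equation cannot in general be solved in causal coordinates, and the implicit function theorem of Chen, Ghanes and Barbot assumes a closedness and causality condition. We show that no such condition is needed to reduce an analytic retarded system with commensurate delays and algebraic constraints. Near the generic points of every irreducible branch of the constraints, in bicausal coordinates on that branch, the system becomes a delay-free differential equation, on which all the constraints act, driving an unconstrained retarded equation. This fails for neutral systems. For polynomial data the coordinates can be taken rational, and finitely many normal forms describe all solutions bounded in the past, outside discrete sets of times. For analytic retarded systems without constraints or inputs, the same construction traces every dependence among the values of solutions at multiples of the delay to the presence of a delay-free subsystem. It also gives a finite test for removing all delays near generic points.
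\end{abstract}

\noindent\textbf{Keywords:} nonlinear systems, time-delay, implicit function theorem, bicausal coordinates, differential-algebraic equations, pointwise degeneracy.

\section{Introduction}\label{sec:1}
Consider the following planar oscillator with a delayed constraint, where $r=x_1^2+x_2^2$, $x(-1)$ stands for $x(t-1)$, and $\alpha,\gamma$ are constants:
\begin{equation}\label{Eq:osc}
\begin{aligned}
\dot x_1&=(1-r(-1))x_1-\alpha x_2,\qquad \dot x_2=(1-r(-1))x_2+\alpha x_1,\\
0&=x_1x_1(-1)+x_2x_2(-1)-\gamma .
\end{aligned}
\end{equation}
Chen, Ghanes and Barbot \cite{CGB} showed that this constraint function is not part of any bicausal system of coordinates, so their reduction of delayed differential-algebraic equations (DDAEs) stops at its first step. For $\gamma=0$, differentiating the constraint gives nothing new. Nevertheless, the functions $w=x_1/x_2$ and $z=r$ then satisfy
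\begin{equation}\label{Eq:oscnf}
\dot w=-\alpha(1+w^2),\qquad 0=1+w\,w(-1),\qquad \dot z=2z(1-z(-1)).
\end{equation}
The constraint has moved onto a variable whose dynamics has no delay, and the variable with delayed dynamics is free. We prove that this always happens, near generic points, for analytic systems
\begin{equation}\label{Eq:sys}
\Xi:\quad \dot x=f(x,x(-1),\dots,x(-h)),\qquad 0=\lambda(x,x(-1),\dots,x(-h)).
\end{equation}
A DDAE $E(\bx,\delta)\dot x=F(\bx)$ takes this form, with $\lambda=Ef-F$, whenever a retarded equation $\dot x=f(\bx)$ can be derived from it. Systems of this form also describe output-zeroing trajectories and pairs of indistinguishable trajectories of a retarded system.

In the algebraic framework of \cite{Xia}, independent functions can be completed to bicausal coordinates exactly when the module of their differentials is closed and has a causal right-annihilator \cite{MM,CM14,CM17}. This is condition \textbf{(C)} of \cite{CGB}. It is assumed there at every step of the reduction, and the reduction without it is posed as an open problem. Theorem~\ref{Thm:main} solves that problem for the class (\ref{Eq:sys}), locally and on each irreducible branch of the constraints: a failure of \textbf{(C)} can only produce a constrained delay-free subsystem, as in (\ref{Eq:oscnf}). For polynomial data, Theorem~\ref{Thm:poly} gives rational coordinates and a finite list of normal forms covering all solutions bounded in the past, including those in the singular sets of the larger branches.

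The proof uses a decreasing sequence of integrable codistributions $P_k$. If the constraints are read as a discrete-time system running into the past, this is the sequence of the forward-flatness test of Kolar, Diwold, Schrotshamer and Sch\"oberl \cite{KDS,KSS}, written here for implicit equations. It is analogous to Williams' amalgamation of one-sided shifts \cite{Wil}, and its polynomial version uses fields of definition, as is usual for difference fields \cite{CH}. The new ingredient is that the time derivative of $P_{k+h}$ lies in $P_k$. The sequence becomes stationary, so its limit is invariant and defines an ordinary differential equation (ODE).

The construction also applies to unconstrained retarded systems. The algebraic framework treats $x,x(-1),x(-2),\dots$ as independent, although along solutions they may be related, as in Popov's pointwise degenerate linear system \cite{Pop}. For analytic systems without inputs that have a solution for all $t\ge0$, Theorem~\ref{Thm:hidden} shows that such relations occur exactly when a delay-free subsystem splits off near generic points. Corollary~\ref{Cor:free} decides when all delays can be removed near such points. Delay removal for linear systems was treated in \cite{GMM}; see also the thesis \cite{GR}.

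Section~\ref{sec:2} fixes the setting. Section~\ref{sec:3} contains the implicit function theorem, and Section~\ref{sec:4} the algorithm behind it and the polynomial case. The applications are in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes.

\section{Notations and Preliminaries}\label{sec:2}
Let $U\subseteq\mathbb R^n$ be open and connected, let $h\ge1$, and let $f$ and $\lambda$ be real analytic on $U^{h+1}$. In the \emph{polynomial case}, $U=\mathbb R^n$, the data are polynomial, and the rings $\mathcal O_N$ below consist of polynomials.

\medskip
\begin{tabular}{lp{0.75\textwidth}}
$\bx_{[N]}$ & $(x,x(-1),\dots,x(-N))$; we write $\bx$ if $N$ is unspecified.\\
$\mathcal O_N$, $\mathcal O$ & the ring of analytic functions of $\bx_{[N]}\in U^{N+1}$, and $\bigcup_N\mathcal O_N$.\\
$\delta$ & the shift, which replaces each $x(-j)$ by $x(-j-1)$.\\
$D$ & the derivative along the system, $D\mu=\sum_j\frac{\partial\mu}{\partial x(-j)}\delta^jf$.
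\end{tabular}

\begin{defn}
A \emph{branch} of $\Xi$ is a prime ideal $\fp\subset\mathcal O$ that contains the components of $\lambda$ and satisfies $D\fp\subseteq\fp$ and $\mu\in\fp\Leftrightarrow\delta\mu\in\fp$. The zero set of $\fp\cap\mathcal O_N$ is denoted by $X_N$. A solution \emph{lies on} $\fp$ if all elements of $\fp$ vanish along it.
\end{defn}

Thus a branch is an irreducible set of constraints to which differentiation and shifts add nothing. For instance, if a solution $x$ is analytic on a half-line $(-\infty,T)$, the functions vanishing along it form a branch $I(x)$.

Fix a branch and let $\K$ be the fraction field of $\mathcal O/\fp$. The skew polynomial ring $\K(\delta]$ is a principal left ideal domain, so submodules of a free left module of rank $n$ are free of rank at most $n$. Put
$$
\mathcal M={\rm span}_{\K(\delta]}\{\rd x\}\ \ \text{(free of rank $n$)},\qquad \mathcal L={\rm span}_{\K}\{\rd\mu:\mu\in\fp\},\qquad \Omega=\mathcal M/\mathcal L .
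$$
The operators $\delta$ and $D$ act on $\K$ and on $\Omega$, and they commute with each other and with $\rd$. Subspaces are taken over $\K$, and $\delta V$ denotes the span of the shifts of the elements of $V$. We set $W_N={\rm span}_\K\{\rd\bx_{[N]}\}\subseteq\Omega$. Since the system is retarded,
\begin{equation}\label{Eq:ret}
DW_N\subseteq W_{N+h}.
\end{equation}
A finite-dimensional subspace $V$ is \emph{integrable} if $\rd\omega\in V\wedge\Omega$ for all $\omega\in V$.

By \cite[Thm.~1]{CGB}, condition \textbf{(C)} amounts to the existence of a polynomial right-inverse for a basis matrix of the module. We use it in this form, which makes sense on any branch:

\smallskip
\textbf{(C)}: $\mathcal L$ is a direct summand of $\mathcal M$; equivalently, $\Omega$ is free over $\K(\delta]$.

\begin{defn}
A statement holds at the \emph{generic points} of $\fp$ if there are $N$ and $q\in\mathcal O_N\setminus\fp$ such that it holds at every $p\in X_N$ with $q(p)\ne0$.
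\end{defn}

If a function $a$ is only defined locally, its delay $a(-j)$ near $p$ is computed with a local determination of $a$ near the shifted point $(p_j,p_{j+1},\dots)$. Different shifted points may need different determinations. At a constant point $p$, such as an equilibrium, one determination serves for all $j$. Local bicausal coordinates are understood in this sense.

\begin{lem}\label{Lem:gen}
Any finite list of linear identities and linear independence statements in $\Omega$ or $\Omega\wedge\Omega$ holds pointwise on $X_N\cap\{q\neq0\}$, for $N$ large and a suitable $q\notin\fp$. This set is an analytic manifold, locally cut out by elements of $\fp$ with independent differentials.
\end{lem}
\begin{proof}
Take $N$ so large that $\mathcal O_N$ contains all numerators, denominators and elements of $\fp$ that occur in the list. Choose $\mu_1,\dots,\mu_s\in\fp\cap\mathcal O_N$ whose differentials form a basis of the span of $\rd(\fp\cap\mathcal O_N)$ in $\mathcal M$, and let $q\notin\fp$ be a maximal minor of their Jacobian.

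By Cramer's rule, there are vector fields with coefficients in $\mathcal O_N$ that annihilate the $\mu_i$ and span the tangent spaces of the manifold $Z=\{\mu_1=\dots=\mu_s=0,\ q\ne0\}$. They map $\fp\cap\mathcal O_N$ into itself. Hence each element of this ideal, restricted to $Z$, vanishes to infinite order at each point of $X_N\cap Z$, and $X_N=Z$ near such a point. Finally, multiply $q$ by the denominators in the list and by minors witnessing the independence statements modulo the $\rd\mu_i$.
\end{proof}

In particular, since $D\fp\subseteq\fp$, we may apply $D$ to a local identity on this manifold, at the price of passing from $X_N$ to $X_{N+h}$.

\section{Implicit function theorem for constrained retarded systems}\label{sec:3}

\begin{thm}\label{Thm:main}
Let $\fp$ be any branch of the analytic retarded system $\Xi$. Near its generic points there are analytic functions $(w,z)=\varphi(\bx)$ and $x=\psi(\bw_{[\kappa]},\bz_{[\kappa]})$, with $w\in\mathbb R^e$ and $z\in\mathbb R^m$, that transform $\Xi$ on the branch into
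\begin{equation}\label{Eq:nf}
\Xi^*:\quad \dot w=g(w),\qquad 0=\beta(w,w(-1)),\qquad \dot z=\tilde f(\bw,\bz).
\end{equation}
More precisely, for every sufficiently large $\ell$, the following hold near each generic point $p\in X_N$.
\begin{itemize}
\item[(i)] The equations $\delta^j\beta=0$, $0\le j<\ell$, define a manifold $Y_\ell$ in the space of $(\bw_{[\ell]},\bz_{[\ell]})$, and $\Phi=(\varphi,\delta\varphi,\dots,\delta^\ell\varphi)$ is a submersion from $X_N$ to $Y_\ell$.
\item[(ii)] On $X_N$ we have $x=\psi(\bw,\bz)$, $Dw=g(w)$ and $Dz=\tilde f(\bw,\bz)$. Thus $\varphi$ sends solutions of $\Xi$ lying on $\fp$ to solutions of $\Xi^*$.
\item[(iii)] Conversely, for a solution $(w,z)$ of $\Xi^*$ near $\Phi(p)$, the function $x=\psi(\bw,\bz)$ solves $\Xi$, annihilates $\fp\cap\mathcal O_{\ell-\kappa}$, and satisfies $\varphi(\bx)=(w,z)$.
\end{itemize}
The integers $e,m,\kappa$ do not depend on $\ell$ or $p$, and the construction gives $e=0$ if and only if \textbf{(C)} holds on $\fp$.
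\end{thm}

\begin{rem}
If $w$ stays in one chart during a delay interval, as it does near an equilibrium that is a generic point, then $w(t-1)=g^{-1}_{\rm fl}(w(t))$, where $g^t_{\rm fl}$ is the flow of $g$. The constraint becomes the delay-free equation $\beta(w,g_{\rm fl}^{-1}(w))=0$. The consistency of $\Xi^*$ is then a finite-dimensional question about $w(0)$, and $z$ is found by the method of steps from an arbitrary initial function in the chart. Note that $(w,z)$ are coordinates on the branch. We do not claim that they extend to bicausal coordinates on $U$.
\end{rem}

\begin{rem}\label{Rem:neutral}
The theorem fails for neutral systems. The solutions of $\dot x=\dot x(-1)$, $0=x-x(-1)$ are all the $1$-periodic $C^1$ functions. The delays of $x$ span a single dimension, so a normal form would have $m=0$. Its solutions would then depend locally on finitely many constants, which is false.
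\end{rem}

The theorem rests on the following algebraic statement, proved in Section~\ref{sec:4}. The subspace $A$ is zero until Section~\ref{sec:5}.

\begin{pro}\label{Pro:core}
Let $A\subseteq\Omega$ be a finite-dimensional integrable subspace with $DA\subseteq A$. There are integrable subspaces
$$
W_\nu=P_0\supseteq P_1\supseteq\dots\supseteq P_\kappa=P\supseteq A
$$
and decompositions $P_k=B_k\oplus Q_k$, $k<\kappa$, with the following properties. Let $\mathcal P$ be the $\K(\delta]$-module generated by $P$, let $\omega$ be a basis of $P$, and let $b=(b_0,\dots,b_{\kappa-1})$ collect bases of the $B_k$.
\begin{itemize}
\item[(i)] $DP\subseteq P$.
\item[(ii)] $Q_k\subseteq P_{k+1}+\delta P_{k+1}$.
\item[(iii)] The forms $\delta^jb$, $j\ge0$, are linearly independent modulo $\mathcal P$.
\item[(iv)] Every relation $\sum_{j=0}^\ell c_j\delta^j\omega=0$ is a $\K$-linear combination of relations $c_0'\omega+c_1'\delta\omega=0$ shifted by $0,\dots,\ell-1$.
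\item[(v)] If $A=0$, then $P=0$ if and only if \textbf{(C)} holds.
\end{itemize}
\end{pro}

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Apply Proposition~\ref{Pro:core} with $A=0$, and fix $\ell\ge\nu+h+2\kappa$. We use finitely many inclusions, ranks and integrability conditions. By Lemma~\ref{Lem:gen}, after enlarging $N$ and multiplying $q$ by finitely many shifts, they hold near $p$ and near its first $\ell$ shifts.

\emph{The coordinates.} By the Frobenius theorem, choose $w$ such that $\rd w$ is a basis of $P$. For each $k<\kappa$, choose first integrals $z_k$ of $P_k$ with $\rd z_k=b_k$ at the base point, and put $z=(z_0,\dots,z_{\kappa-1})$. Do the same at the shifted points, with identical choices where these points coincide. Since $P_k\subseteq W_\nu$ and $W_\nu$ has constant rank, $(w,z)$ is a function $\varphi$ of $\bx_{[\nu]}$.

(i) The map $(w,w(-1))$ has constant rank $\dim(P+\delta P)$. Its local image is a manifold $\{\beta=0\}$, where the rows of $\rd\beta$ span the linear relations between $\rd w$ and $\rd w(-1)$. The span of $\rd\bw_{[\ell]}$ has constant rank. By Proposition~\ref{Pro:core}(iii), the forms $\rd\bz_{[\ell]}$ are independent modulo this span at $p$, hence near $p$. So $\Phi$ has constant rank, and its local image is a manifold $Z\subseteq Y_\ell$.

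By Proposition~\ref{Pro:core}(iv), the differentials of the equations of $Y_\ell$ span the conormal space of $Z$. A maximal independent subset of these equations therefore cuts out $Z$. Hence $Z=Y_\ell$ locally.

(ii) Near the base point, $\rd z_k$ spans a complement of $Q_k$ in $P_k$, so
$$
P_k\subseteq{\rm span}\{\rd z_k\}+P_{k+1}+\delta P_{k+1}.
$$
Iterating from $k=0$ shows that $\rd x$ lies in the span of $\rd\bw_{[\kappa]}$ and $\rd\bz_{[\kappa]}$. This span has constant rank, so $x=\psi(\bw_{[\kappa]},\bz_{[\kappa]})$. Proposition~\ref{Pro:core}(i) gives $\rd(Dw)=D\,\rd w\in{\rm span}\{\rd w\}$, so $Dw=g(w)$. Finally, $Dz$ is a function of $\bx_{[\nu+h]}$. Substituting $\psi$ gives $\tilde f$, with delays at most $\nu+h+\kappa$.

(iii) Write $\boldsymbol\psi=(\psi,\delta\psi,\dots)$ and consider the identities
$$
\varphi(\boldsymbol\psi)=(w,z),\qquad \mu(\boldsymbol\psi)=0\quad(\mu\in\fp\cap\mathcal O_{\ell-\kappa}),\qquad
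\sum_{j=0}^\kappa\Big(\frac{\partial\psi}{\partial w(-j)}\delta^jg+\frac{\partial\psi}{\partial z(-j)}\delta^j\tilde f\Big)=f(\boldsymbol\psi).
$$
They involve only $(\bw_{[\ell]},\bz_{[\ell]})$. By (ii) they hold after composition with $\Phi$; the last one is $D$ applied to $x=\psi$. By (i) they hold on $Y_\ell$ near $\Phi(p)$. This proves (iii), since the components of $\lambda$ belong to $\fp\cap\mathcal O_h$.

The final assertion is Proposition~\ref{Pro:core}(v).
\end{proof}

\section{An algorithm for constructing the coordinates}\label{sec:4}
Forward shifts are not available in $\K$, so we keep track of coefficients that involve the present value of $x$. Let $\Omega^\delta=\K\otimes\Omega$ be the extension of scalars along $\delta:\K\to\K$, so that $a\otimes c\eta=a\,\delta(c)\otimes\eta$. Define the $\K$-linear map
$$
\pi:\Omega^\delta\to\Omega,\qquad \pi(a\otimes\eta)=a\,\delta\eta .
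$$
For a subspace $V\subseteq\Omega$ put $V^\delta=\K\otimes V$, so that $\pi(V^\delta)=\delta V$.

Fix a basis $(a_i)$ of $\K$ over its subfield $\delta(\K)$. Each element of $\Omega^\delta$ is uniquely a finite sum $\sum a_i\otimes\eta_i$, and it lies in $V^\delta$ exactly when all its \emph{components} $\eta_i$ lie in $V$. Let $\Gamma(V)$ be the span of the components of the elements of $\pi^{-1}(V)$. It is the smallest subspace satisfying
\begin{equation}\label{Eq:Gamma}
\pi^{-1}(V)\subseteq\Gamma(V)^\delta .
\end{equation}
Informally, $\Gamma(V)$ is the part of the past that enters the constraints on $V$, advanced by one step. The operator $\Gamma$ preserves inclusions and does not depend on $f$.

\begin{lem}\label{Lem:Gamma}
\begin{itemize}
\item[(i)] $\Gamma(W_0)$ is finite-dimensional, and $\Gamma(W_{N+1})=\Gamma(W_0)+W_N$ for $N\ge0$.
\item[(ii)] If $V+DV\subseteq V'$, then $\Gamma(V)+D\Gamma(V)\subseteq\Gamma(V')$.
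\item[(iii)] If $V$ is integrable, so is $\Gamma(V)$.
\end{itemize}
\end{lem}

Item (iii) is the counterpart of \cite[Prop.~14]{KSS}.

\begin{proof}
(i) The analogue of $\pi$ for the free module $\mathcal M$ is injective. Hence $\ker\pi\cong(\mathcal L\cap\delta\mathcal M)/\delta\mathcal L$, a subspace of $\mathcal L/\delta\mathcal L$. The latter has dimension ${\rm rank}\,\mathcal L\le n$. So $\pi^{-1}(W_0)$ is finite-dimensional, and so is $\Gamma(W_0)$. From $W_{N+1}=W_0+\pi(W_N^\delta)$ we get $\pi^{-1}(W_{N+1})=\pi^{-1}(W_0)+W_N^\delta$, which gives the formula.

(ii) Let $\sum a_i\otimes\eta_i\in\pi^{-1}(V)$. Applying $D$ to $\sum a_i\delta\eta_i\in V$ gives
$$
\sum Da_i\otimes\eta_i+\sum a_i\otimes D\eta_i\in\pi^{-1}(V')\subseteq\Gamma(V')^\delta .
$$
The first sum lies in $\Gamma(V)^\delta\subseteq\Gamma(V')^\delta$. Hence so does the second, and $D\eta_i\in\Gamma(V')$. Such $\eta_i$ span $\Gamma(V)$, and the Leibniz rule concludes.

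(iii) A linear functional $\xi$ on $\Omega$ acts on $\K$ as the derivation $a\mapsto\langle\rd a,\xi\rangle$. The bracket of two such derivations is again of this kind. By Cartan's formula, $V$ is integrable exactly when its annihilator $V^\perp$ is closed under brackets.

The functional $\xi^\delta(a\otimes\eta)=a\,\delta\langle\eta,\xi\rangle$ has kernel $(\ker\xi)^\delta$. Thus $\xi\in\Gamma(V)^\perp$ exactly when $\xi^\delta$ vanishes on $\pi^{-1}(V)$, that is, when $\xi^\delta=\hat\xi\circ\pi$ for some $\hat\xi\in V^\perp$. In terms of derivations, this equation reads $\hat\xi\circ\delta=\delta\circ\xi$. If $\hat\xi_1,\hat\xi_2$ correspond to $\xi_1,\xi_2$ in this way, then $[\hat\xi_1,\hat\xi_2]\in V^\perp$ corresponds to $[\xi_1,\xi_2]$.
\end{proof}

\begin{alg}\label{Alg}
\emph{Input:} a branch, and $A$ as in Proposition~\ref{Pro:core}.
\begin{enumerate}
\item Choose $\nu$ with $\Gamma(W_0)+A\subseteq W_\nu$, and set $P_0=W_\nu$.
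\item Compute $P_{k+1}=\Gamma(P_k)+A$ until $P_{\kappa+1}=P_\kappa$, and set $P=P_\kappa$.
\item For $k<\kappa$, set $Q_k=P_{k+1}+(P_k\cap\delta\Omega)$ and choose a complement $B_k$ of $Q_k$ in $P_k$.
\end{enumerate}
\end{alg}

\begin{proof}[Proof of Proposition~\ref{Pro:core}]
We show that Algorithm~\ref{Alg} has the required output. Put $P_{-i}=W_{\nu+i}$ for $i\ge1$. By Lemma~\ref{Lem:Gamma}(i), the recursion of step 2 holds for all $k\in\mathbb Z$. Since $P_0\subseteq P_{-1}$, the sequence decreases, and it stops at some $\kappa\le n(\nu+1)$. Its terms are integrable by Lemma~\ref{Lem:Gamma}(iii).

(i) By (\ref{Eq:ret}), $P_0+DP_0\subseteq P_{-h}$. Lemma~\ref{Lem:Gamma}(ii) and $DA\subseteq A$ give, by induction,
$$
DP_{k+h}\subseteq P_k\qquad(k\ge-h).
$$
For $k=\kappa$ this is $DP\subseteq P$.

(ii) By (\ref{Eq:Gamma}), $P_k\cap\delta\Omega=\pi(\pi^{-1}(P_k))\subseteq\delta P_{k+1}$.

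(iii) First, $b$ is independent modulo $P+\delta\Omega$. Indeed, suppose that $\eta_k+\dots+\eta_{\kappa-1}+\eta\in\delta\Omega$, with $\eta_i\in B_i$ and $\eta\in P$. This sum lies in $P_k\cap\delta\Omega$, so $\eta_k\in Q_k$ and $\eta_k=0$.

Next, $\pi^{-1}(P)\subseteq P^\delta$ and $\mathcal P=P+\pi(\mathcal P^\delta)$, so $\pi^{-1}(\mathcal P)=\mathcal P^\delta$.

Now let $\sum_{j=0}^\ell c_j\delta^jb\in\mathcal P$, and argue by induction on $\ell$. The first observation gives $c_0=0$. The second then gives $\sum_{j\ge1}c_j\otimes\delta^{j-1}b\in\mathcal P^\delta$. By induction, the forms $\delta^{j-1}b$, $1\le j\le\ell$, are independent modulo $\mathcal P$. Independence survives extension of scalars, so all $c_j$ vanish.

(iv) Given the relation, put $\zeta=\sum_{j\ge1}c_j\otimes\delta^{j-1}\omega$. Then $\pi\zeta=-c_0\omega\in P$, so $\zeta=c'\otimes\omega$ for some row $c'$, and $c_0\omega+c'\delta\omega=0$. Subtract this relation from the given one. What remains is the relation $\zeta-c'\otimes\omega=0$ in $\Omega^\delta$. By extension of scalars, it is a $\K$-linear combination of shifts of relations among $\omega,\dots,\delta^{\ell-1}\omega$. Induction on $\ell$ concludes.

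(v) If $P=0$, then $b$ is a basis of $\Omega$ by (ii) and (iii). Conversely, let $\Omega$ have a basis $\theta$, and put $V_N={\rm span}_\K\{\delta^j\theta:0\le j\le N\}$ and $V_{-1}=0$. Then $\Gamma(V_N)=V_{N-1}$. Since $P=\Gamma(P)$ lies in some $V_N$, it is zero.
\end{proof}

For polynomial data no integration is needed, and the singular sets can be treated as well.

\begin{thm}\label{Thm:poly}
Suppose that $f$ and $\lambda$ are polynomial.
\begin{itemize}
\item[(i)] On every branch, $w$ and $z$ in Theorem~\ref{Thm:main} can be chosen as rational functions of $\bx$, the same at all generic points. Then $\beta$ can be taken polynomial, and $g,\tilde f,\psi$ algebraic.
\item[(ii)] There are finitely many branches, each with such a normal form, with the following property. Every solution of $\Xi$ that is analytic on a half-line $(-\infty,T)$ lies on one of them, and is at a generic point of it for all $t<T$ outside a discrete set. This includes every solution bounded on $(-\infty,T)$.
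\end{itemize}
\end{thm}

\begin{proof}
(i) Here $\Omega$ is the space of K\"ahler differentials of $\K/\mathbb R$. In characteristic zero, $\pi$ is injective, and its cokernel is the space of differentials of $\K/\delta(\K)$. We show that if $P_k={\rm span}\{\rd y\}$ for a finite tuple $y$ in $\K$, then $P_{k+1}$ has the same form.

Choose among the components of $y$ a transcendence basis $y'$ over $\delta(\K)$. For each other component $y_i$, the polynomial relations of $(y',y_i)$ over $\delta(\K)$ are the multiples of one irreducible polynomial $R_i$. Write its vanishing as
$$
R_i(y',y_i)=\sum_s\delta(c_{is})\,m_{is}=0,
$$
where the $m_{is}$ are the monomials that occur, and normalize $c_{i0}=1$. Put $\zeta_i=\sum_{s\ne0}m_{is}\otimes\rd c_{is}$. Differentiation gives
$$
\pi\zeta_i=-\frac{\partial R_i}{\partial y'}\rd y'-\frac{\partial R_i}{\partial y_i}\rd y_i,\qquad \frac{\partial R_i}{\partial y_i}\ne0 .
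$$
So $P_k$ is spanned by $\rd y'$ and the $\pi\zeta_i$. Since $\rd y'$ is independent modulo $\delta\Omega$, the $\zeta_i$ span $\pi^{-1}(P_k)$.

For fixed $i$, the monomials $m_{is}$, $s\ne0$, are independent over $\delta(\K)$. Indeed, by its degree a relation among them is a constant multiple of $R_i$, and it lacks the monomial $m_{i0}$. Therefore $P_{k+1}={\rm span}\{\rd c_{is}\}$.

We can thus take $\omega=\rd w$ and $b=\rd z$ with $w,z$ rational. The proof of Theorem~\ref{Thm:main} applies to these functions, with $\ell$ increased to accommodate their delays. Linear dependence of differentials is equivalent to algebraic dependence. This gives the assertions on $\beta,g,\tilde f,\psi$, after the relevant minors and discriminants are included in $q$.

(ii) We use the Ritt--Raudenbush theorem \cite[Ch.~3]{Cohn}. The perfect difference ideals of $\mathcal O$ are the intersections of prime ideals satisfying $\mu\in\fp\Leftrightarrow\delta\mu\in\fp$. They satisfy the ascending chain condition, and each is a finite intersection of such primes.

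For a nonempty set $\mathcal S$ of solutions analytic on left half-lines, the ideal $I(\mathcal S)=\bigcap_{x\in\mathcal S}I(x)$ is perfect and $D$-invariant. Write it irredundantly as $\fp_1\cap\dots\cap\fp_s$. Given $\mu\in\fp_i$, choose $a\notin\fp_i$ in all the other $\fp_j$. Then $a\mu\in I(\mathcal S)$, so $aD\mu+\mu Da\in\fp_i$ and $D\mu\in\fp_i$. Hence each $\fp_i$ is a branch. Fix a normal form on it, valid where $q_i\neq0$.

Each $x\in\mathcal S$ lies on some $\fp_i$, because $I(x)$ is prime. Either $q_i(\bx(t))$ has isolated zeros, or $x$ belongs to the set $\mathcal S_i\subseteq\mathcal S$ of solutions along which both $\fp_i$ and $q_i$ vanish. For each nonempty $\mathcal S_i$ we have $I(\mathcal S_i)\supsetneq I(\mathcal S)$. Noetherian induction therefore gives a finite list.

A solution bounded on $(-\infty,T)$ is analytic there \cite{Nus}, since $(x(t-j))_{j\ge0}$ solves a polynomial ODE in $\ell^\infty$.
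\end{proof}

\begin{example}
Return to (\ref{Eq:osc}). The scalar product $c=x\cdot x(-1)$ satisfies $Dc=(2-r(-1)-r(-2))c$, and $Dr=2r(1-r(-1))$.

1) Let $\gamma=0$, and take the branch of sequences of nonzero vectors, each orthogonal to the next. Here $x_1$ is transcendental over the past and $x_2+\delta(x_1/x_2)x_1=0$. So $\nu=0$ and $P_1={\rm span}\{\rd w\}$, with $w=x_1/x_2$. The relation $w+\delta(1/w)=0$ gives $P_2=P_1$. Taking $z=r$ yields (\ref{Eq:oscnf}). The direction of $x$ rotates at speed $\alpha$, so nonzero solutions exist exactly when $\cos\alpha=0$. In that case they form an infinite-dimensional family.

2) Let $\gamma\ne0$. On any branch, $r+r(-1)=2$. Differentiating gives $r\,r(-1)=1$, so $r=1$. What remains is the ODE $\dot x=\alpha(-x_2,x_1)$ on the unit circle, and the constraint holds exactly when $\cos\alpha=\gamma$.
\end{example}

\section{Applications to hidden constraints and to the removal of delays}\label{sec:5}
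We now take an analytic system $\dot x=f(\bx_{[h]})$ without constraints, and the branch $\fp=\{0\}$, so that $\Omega=\mathcal M$. Let $x_\phi$ be the solution with initial function $\phi\in C([-h,0],U)$. On the open set of those $\phi$ for which it exists up to time $N$, define
$$
S_N(\phi)=(x_\phi(N),x_\phi(N-1),\dots,x_\phi(0)).
$$
If $S_N$ is somewhere a submersion, no nonzero function in $\mathcal O_N$ vanishes on its image. If it is nowhere a submersion, these values satisfy a nontrivial relation near every $\phi$ at which its rank is locally constant. We call such a relation a \emph{hidden constraint}.

As in the linear theory \cite{Olb}, stacking successive delay intervals gives a delay-free control system
$$
\Sigma_N:\quad \dot x(-j)=\delta^jf,\qquad 0\le j\le N,
$$
with state $y=\bx_{[N]}$ and input $u=(x(-N-1),\dots,x(-N-h))$. Write it as $\dot y=F(y,u)$, and put $G_0=\partial F/\partial u$ and $G_{i+1}=(\partial F/\partial y)G_i-\dot G_i$. We need two classical facts about the matrix $G=[G_0,G_1,\dots]$.
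\begin{itemize}
\item Its left kernel over the meromorphic functions of $y,u,\dot u,\dots$ is the largest subspace of ${\rm span}\{\rd y\}$ closed under time differentiation, and it is integrable \cite{AMP,CMP}. In particular, it has a basis whose coefficients depend on $y$ only.
\item The linearization along a smooth trajectory is controllable if $G$ has full row rank at some time. For analytic trajectories this condition is also necessary \cite[Sec.~3.5]{Son}.
\end{itemize}
Let $\mathcal A_N\subseteq W_N$ be the $\K$-span of that basis, and let $\mathcal A_{-1}=0$. Thus $\mathcal A_N=0$ is the generic strong accessibility rank condition for $\Sigma_N$.

On forms involving only $\bx_{[N]}$, time differentiation in $\Sigma_N$ agrees with $D$. So $\mathcal A_N$ is the largest $D$-invariant subspace spanned by such forms, and every finite-dimensional $D$-invariant subspace lies in some $\mathcal A_N$. Moreover,
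\begin{equation}\label{Eq:A}
\mathcal A_{N-1}+\delta\mathcal A_{N-1}\subseteq\mathcal A_N,\qquad \mathcal A_N\cap\delta\mathcal M=\delta\mathcal A_{N-1}.
\end{equation}
The inclusion follows from maximality. The equality holds because the last $nN$ rows of $G$ form the corresponding matrix of the shifted system $\Sigma_{N-1}$.

\begin{thm}\label{Thm:hidden}
For an analytic retarded system $\dot x=f(\bx_{[h]})$ the following hold.
\begin{itemize}
\item[(i)] If $\mathcal A_N=0$, then $S_{N+1}$ is a submersion on a dense open subset of its domain. If $\mathcal A_N\ne0$, it is nowhere a submersion.
\item[(ii)] Near generic points there is a bicausal change of coordinates $(w_0,\dots,w_r,z)$, where some blocks may be empty, in which
\begin{equation}\label{Eq:casc}
\dot w_k=g_k\big(w_i(-j):\ i+j\le k\big)\quad(0\le k\le r),\qquad \dot z=\tilde f(\bw,\bz).
\end{equation}
Here $\dim w$ is the rank of the module $\mathcal T=\bigcup_N\mathcal A_N$.
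\item[(iii)] Suppose that some solution exists for all $t\ge0$. Then some $S_N$ is nowhere a submersion if and only if, near generic points, a bicausal change of coordinates splits off a nonempty delay-free subsystem $\dot v=g(v)$.
\end{itemize}
\end{thm}

\begin{proof}
(i) For $\theta\in[0,1]$, the curve $y(\theta)=(x_\phi(N+\theta),\dots,x_\phi(\theta))$ is a trajectory of $\Sigma_N$. It starts at $S_N(\phi)$ and has input $u(\theta)=(\phi(\theta-1),\dots,\phi(\theta-h))$. We claim that $\rd S_{N+1}(\phi)$ is onto exactly when the linearization along this trajectory is controllable on $[0,1]$.

Suppose that it is controllable, and let $(v_{N+1},\dots,v_0)$ be given. Take a variation $\chi$ of $\phi$ with $\chi(0)=v_0$. Correct it by a function vanishing at the integers, so that the resulting input steers the linearization from $(v_N,\dots,v_0)$ to $(v_{N+1},\dots,v_1)$. This is possible because such functions are dense in $L^1$. The blocks join into a continuous solution of the variational equation with the prescribed values.

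Suppose that it is not controllable. Then a nonzero solution $c=(c_0,\dots,c_N)$ of the adjoint equation annihilates $G_0$, and every $v$ in the image of $\rd S_{N+1}(\phi)$ satisfies
$$
\sum_jc_j(1)v_{N+1-j}=\sum_jc_j(0)v_{N-j}.
$$
The adjoint equation is block triangular, so the first block $c_k\not\equiv0$ solves a homogeneous linear ODE. The coefficient of $v_{N+1-k}$ in this relation is therefore $c_k(1)\ne0$. This proves the claim.

If $\mathcal A_N\ne0$, all maximal minors of $G$ vanish identically, so the linearization is uncontrollable for every polynomial input. Controllability is an open property, so the same holds for every continuous input.

If $\mathcal A_N=0$, then $\mathcal A_{N-1}=0$. By induction, starting from $S_0(\phi)=\phi(0)$, each nonempty open subset of the domain of $S_{N+1}$ contains a smooth $\phi$ at which $S_N$ is a submersion. Choose a maximal minor of $G$ that is not identically zero. At $\theta=0$ it is an analytic function of $S_N(\phi)$ and of a finite jet $J\phi$ of $\phi$ at the points $-1,\dots,-h$.

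The map $(S_N,J)$, restricted to smooth initial functions, is a submersion at $\phi$. Indeed, $|\rd S_N\chi|\le C(|\chi(0)|+\|\chi\|_{L^1})$, while $J\chi$ can be prescribed with $\chi(0)=0$ and $\|\chi\|_{L^1}$ arbitrarily small. So the image of the differential is dense in a finite-dimensional space, and hence is all of it. An arbitrarily small change of $\phi$ therefore makes the minor nonzero, and the claim applies.

(ii) The submodule $\mathcal T\subseteq\mathcal M$ is finitely generated, so it is generated by some $\mathcal A_{r_0}$. Apply Proposition~\ref{Pro:core} with $A=\mathcal A_{r_0}$. The resulting $P$ is $D$-invariant, so $P\subseteq\mathcal A_r$ for some $r\ge r_0$. Hence $\mathcal P=\mathcal T$, and $b$ is a basis of a complementary submodule.

For $k\le r$, let $\eta_k$ be a basis of a complement of $\mathcal A_{k-1}+\delta\mathcal A_{k-1}$ in $\mathcal A_k$. Then $\eta=(\eta_0,\dots,\eta_r)$ generates $\mathcal T$. By (\ref{Eq:A}), it is independent modulo $\delta\mathcal M$, so all its shifts are independent. Thus $(\eta,b)$ is a basis of $\mathcal M$ over $\K(\delta]$, and it has $n$ elements.

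Near a generic point, choose first integrals $w_k$ of $\mathcal A_k$ with $\rd w_k=\eta_k$ at that point, and choose $z$ as in the proof of Theorem~\ref{Thm:main}. Locally $\mathcal A_k={\rm span}\{\rd w_i(-j):i+j\le k\}$ for $k\le r$, and its $D$-invariance gives the equations for $w$. Since $P\subseteq\mathcal A_r$, the proof of Theorem~\ref{Thm:main}(ii) gives $x=\psi(\bw,\bz)$ and the equation for $z$. The delays of $(w,z)$ up to any fixed order have independent differentials at generic points. So $\psi$ is a two-sided inverse, and the change of coordinates is bicausal.

(iii) The maps $S_N$ have nonempty domains. By (i), one of them is nowhere a submersion exactly when $\mathcal T\ne0$. In that case the first nonempty block of (\ref{Eq:casc}) is delay-free. Conversely, if $\dot v=g(v)$ for local coordinates $v(\bx_{[N]})$, then $\rd v$ annihilates $G$ on an open set. By analyticity, $\mathcal A_N\ne0$.
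\end{proof}

\begin{rem}
If $\det\partial f/\partial x(-h)\not\equiv0$, then $D$ raises the largest delay among the differentials in any nonzero form by $h$. Hence $\mathcal T=0$, and there are no hidden constraints.
\end{rem}

At the other extreme we obtain a flow-box theorem.

\begin{cor}\label{Cor:free}
An analytic retarded system $\dot x=f(\bx_{[h]})$ can be made delay-free near generic points by a bicausal change of coordinates if and only if none of the functions $D^kx$, $1\le k\le n(n-1)h+1$, involves a delay larger than $(n-1)h$.
\end{cor}

\begin{proof}
Suppose that the condition holds. The spaces $\sum_{i\le k}D^iW_0$ start in dimension $n$ and stay in $W_{(n-1)h}$ for the stated range of $k$. So they become stationary, $W_0\subseteq\mathcal T$, and $z$ is absent from (\ref{Eq:casc}).

If $f\equiv0$ there is nothing to prove. Otherwise, let $k$ be the first index for which $\mathcal A_k$ does not annihilate the vector field $D$. The earlier blocks are constants of motion, and $g_k\ne0$ at generic points. The flow-box theorem with parameters changes $w_k$ so that $\dot w_k=(1,0,\dots,0)$. Call its first component $\tau$.

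For $l=k+1,\dots,r$ in turn, the variables $w_i(-j)$, $i+j\le l$, satisfy a closed ODE with $\dot\tau=1$. Replace $w_l$ by the first integrals of this ODE that agree with $w_l$ on the level set of $\tau$ through the base point. Then $\dot w_l=0$. All these changes are triangular, hence bicausal.

Conversely, if the system is locally delay-free in bicausal coordinates, the delays in all the $D^kx$ are bounded, first locally and then everywhere by analyticity. Let $s$ be the largest. We bound it by an argument modelled on \cite{GL}. The $D$-invariant space $V_N=\sum_kD^kW_N$ lies in $W_{N+s}$ but not in $W_{N+s-1}$, for $N\geq 1$. Since $\dim V_N\le n(N+s+1)$, there is $N\ge1$ with $\dim V_N/V_{N-1}\le n$. The spaces $V_{N-1}+\sum_{i\le k}D^iW_N$ strictly contain $V_{N-1}$ and increase strictly with $k$ until they reach $V_N$. They do so by $k=n-1$. Hence $V_N\subseteq W_{N+s-1}+W_{N+(n-1)h}$, and $s\le(n-1)h$.
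\end{proof}

The bound $(n-1)h$ is attained by $\dot x_i=x_{i+1}(-h)$, $i<n$, $\dot x_n=0$.

\begin{example}
Popov's system \cite{Pop} is $\dot x_1=2x_2$, $\dot x_2=x_1(-1)-x_3$, $\dot x_3=2x_2(-1)$. With $v=x_3-x_1(-1)$ it becomes $\dot v=0$, $\dot x_2=-v$, $\dot x_1=2x_2$. Integrating over one delay gives $x_1-x_1(-1)=2x_2+v$. This is Popov's relation $x_1-2x_2-x_3=0$, valid for $t\ge2$. By Theorem~\ref{Thm:hidden}, a nonlinear system can have such a relation only if it, too, has a delay-free subsystem.
\end{example}

\section{Conclusions and Perspectives}\label{sec:6}
For analytic retarded systems with commensurate delays, algebraic constraints can be reduced near the generic points of every branch without assuming closedness or causality. What cannot be eliminated is confined to a finite-dimensional ODE. Delay-free subsystems also decide whether an unconstrained system has hidden constraints.

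Several questions remain open. Theorem~\ref{Thm:poly}(ii) does not cover non-analytic solutions that pass from one branch to another, and its proof does not bound the number of branches. The test $\mathcal A_N=0$ is finite for each $N$, but we have no bound on the first $N$ at which it can fail. For polynomial data, the remaining constraint $\beta(w,w(-1))=0$ leads to asking which difference equations a solution of an algebraic ODE can satisfy, a question studied in \cite{LS}. Finally, incommensurate delays are outside our method, and Remark~\ref{Rem:neutral} shows that neutral systems need a different normal form.

\end{document}
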